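# Exact Kernel Aggregation Queries in Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel classifiers and regressors answer a query by evaluating a weighted sum of $n$ kernel values. Existing quality-preserving methods may have to scan all $n$ points when the sum is close to the threshold, or when positive and negative weights cancel. We show that this scan can be avoided in every fixed dimension. For the Gaussian, $\chi^2$ and JS kernels, with weights of any sign, there is an index of size $\mathrm{poly}(n,b)$ that answers every $b$-bit query in worst-case time $\mathrm{poly}(b)\log n$. It decides thresholds exactly and returns values with relative error $2^{-b}$. No margin, density or bandwidth condition is needed. The same bounds hold for the exact sign of a polynomial of degree $n$, and in the plane we obtain them with optimal space up to a factor $\mathrm{poly}(b,\log n)$. Finite precision is essential: on real-valued queries, computation trees need linear depth even after unlimited preprocessing.

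**Index Terms**—Kernel functions, exact classification, point location, determinant method

## 1 Introduction

Kernel density classification, support vector classification and support vector regression share one online operation. Given a query $\mathbf q\in\mathbb R^d$, they evaluate

$$\mathcal F_P(\mathbf q)=\sum_{\mathbf p_i\in P}w_i\,\mathcal K(\mathbf q,\mathbf p_i),\tag{1}$$

where $P$ is a stored set of $n\ge2$ points. Table 1 lists the kernels studied here.

TABLE 1: Kernel functions

| Kernel | $\mathcal K(\mathbf q,\mathbf p)$ |
|---|---|
| Gaussian | $\exp(-\gamma\lVert\mathbf q-\mathbf p\rVert^2)$, with $\gamma>0$ |
| $\chi^2$ | $\sum_\ell 2q_\ell p_\ell/(q_\ell+p_\ell)$ |
| JS | $\frac12\sum_\ell\big(q_\ell\log_2\frac{q_\ell+p_\ell}{q_\ell}+p_\ell\log_2\frac{q_\ell+p_\ell}{p_\ell}\big)$ |

Chan, U, Cheng, Yiu and Mittal [1] study two queries.

***Thresholded kernel aggregation query ($\tau$KAQ):*** decide whether $\mathcal F_P(\mathbf q)\ge\tau$.

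***Approximate kernel aggregation query ($\epsilon$KAQ):*** return $\widehat F$ with $|\widehat F-\mathcal F_P(\mathbf q)|\le\epsilon|\mathcal F_P(\mathbf q)|$.

Their goal is to avoid scanning $P$ while preserving the quality of the model. Their method KARL achieves large speedups in practice, but its worst case is still a scan. They also point out that the logarithmic-time exact evaluation known for the intersection kernel is not available for $\chi^2$ or JS. We give logarithmic worst-case bounds for both queries (cf. Table 2).

TABLE 2: Guarantees in fixed dimension

| Method | Exact threshold | Relative error with signed weights | Worst-case dependence on $n$ |
|---|---|---|---|
| KARL [1] | yes | yes | linear |
| Intersection kernel only [4], [5] | yes | yes | logarithmic |
| Expansions and sampling [6]–[10] | no | no | sublinear |
| This paper | yes | yes | logarithmic |

***Model.*** The dimension $d$ is fixed, and every polynomial bound may depend on it. Queries and data points lie on the grid $\Gamma_d$, where

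$$\Gamma_j=\{a/2^b:\ a=1,\dots,2^b-1\}^j.$$

The numbers $w_i,\gamma,\tau$ are multiples of $2^{-b}$ of absolute value at most $2^b$, and $\epsilon=2^{-b}$. A smaller $\epsilon$ is obtained by increasing $b$. Words have $\Theta(b+\log n)$ bits. Since values can be tiny, an approximate value is reported by its sign and logarithm.

**Definition 1.** *An online index may extend itself while answering queries. It is* fast *if:*

1. *apart from this building work, each query takes $\mathrm{poly}(b)\log n$ time;*
2. *the total building time over any sequence of queries, however long, is $\mathrm{poly}(n,b)$;*
3. *a repeated query causes no building.*

Asking every grid point once turns a fast index into a static index of size $\mathrm{poly}(n,b)$.

**Theorem 1.** *Consider any kernel in Table 1, with weights of arbitrary sign.*

*(a) There is a static index of size $\mathrm{poly}(n,b)$ that answers every $\tau$KAQ and $\epsilon$KAQ deterministically in time $\mathrm{poly}(b)\log n$. For $\tau$KAQ, this holds even for arbitrary real $w_i$ and $\tau$.*

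*(b) For $\chi^2$, there is a fast online index. For the Gaussian and JS kernels there is one too, if building may call the evaluation oracle below.*

The oracle receives rationals $a_i,r_i$ and an integer $K=\mathrm{poly}(n,b)$. Let $\xi=\sum a_ie^{r_i}$ for the Gaussian kernel, and $\xi=a_0+\sum a_i\ln r_i$ for JS. The oracle returns the sign of $\xi$ and, if $\xi\ne0$, the value $\ln|\xi|$ within $2^{-K}$. A single exact scan already requires the sign of such a sum. The oracle is computable (cf. Section 8), but we know no polynomial time bound for it. Part (a) is unconditional.

Our method is called DESK (**Des**cent index for **K**ernels). The queries that defeat numerical bounds lie extremely close to a complicated hypersurface. Because they have only $b$ bits, they lie *exactly* on a few simple hypersurfaces. DESK restricts the problem to these hypersurfaces and repeats in one dimension less.

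There are three further contributions. First, the same bounds hold for point location among semialgebraic sets of unbounded degree (Theorem 2). Second, for a polynomial in the plane the space is nearly optimal (Theorem 3). Third, no such result is possible for computation trees on real-valued queries (Theorem 4).

We discuss related work in Section 2 and collect known tools in Section 3. Section 4 develops DESK for algebraic kernels, and Section 5 extends it to the Gaussian and JS kernels. Section 6 examines optimality, and Section 7 concludes.

## 2 Related Work

Work on kernel sums falls into two camps. The first preserves the answer by refining lower and upper bounds over a tree [1]–[3], with no sublinear worst-case guarantee. Exact logarithmic evaluation is known for piecewise linear additive kernels [4], [5].

The second camp approximates the sum by feature maps [6], expansions [7] or hashing [8]. In fixed dimension, Gupta et al. [9] and Huang and Chen [10] handle exponential sums at any bandwidth, with polylogarithmic dependence on the accuracy. In all these methods the error is proportional to $\sum|w_i|\mathcal K(\mathbf q,\mathbf p_i)$ or to a larger quantity. They therefore neither decide close thresholds nor give relative error under cancellation. Lemma 6 borrows from [9] the idea of expanding only the terms near the largest one.

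Point location among many surfaces of bounded degree takes logarithmic time [11], [12]. The query cost of these structures, and of [13], grows polynomially with the degree. Kedlaya and Umans [14] evaluate high-degree polynomials in polylogarithmic time over finite fields, which does not give real signs. Moroz [15] gives a numerical structure for univariate polynomials. To our knowledge, no earlier polynomial-size index achieves sublinear worst-case dependence on $n$ for $\tau$KAQ with the kernels of Table 1 when $d\ge2$.

Our main tool comes from Diophantine geometry. Lemmas 1 and 2 are a form of the determinant method of Bombieri and Pila [16]. The induction on dimension follows Pila and Wilkie [17], with polylogarithmic degrees as in [18], [19]. Rational points *near* a set were studied by Elkies [20] and Habegger [21], and by Brisebarre and Hanrot [22] for correct rounding. Those works count or list points. We use the method to index all the hard queries, which may be exponentially many. The proof of Theorem 4 adapts the parameter counting of Motzkin and Belaga (see [23]).

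## 3 State-of-the-Art (SOTA) and Known Tools

The methods [1]–[3] maintain an interval containing $\mathcal F_P(\mathbf q)$ and shrink it until it determines the answer. The accuracy they need depends on $|\mathcal F_P(\mathbf q)-\tau|$. For $\chi^2$, clearing denominators only bounds a nonzero gap from below by $2^{-O(nb)}$. DESK avoids working at this precision during a query.

We store polynomials densely. A *formula* is a Boolean combination of polynomial sign conditions, and it defines a *semialgebraic set*. A number, polynomial or formula over $\mathbb Q$ is **small** if it has $\mathrm{poly}(b)$ bits, and **moderate** if it has $\mathrm{poly}(n,b)$ bits. We write $Z(g)$ for the real zero set of $g$, and drop boldface for points. The number of variables is always bounded in terms of $d$.

**Fact 1** [24]. *Quantifier elimination and cylindrical algebraic decomposition (CAD) take polynomial time. A CAD partitions $\mathbb R^j$ into polynomially many connected cells on which the input polynomials have constant signs. Each cell is open or has empty interior, and comes with a formula and an algebraic sample point. The bounds on numbers and degrees also hold for real coefficients.*

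**Fact 2** [11]. *Given $s\ge2$ small polynomials, one can build in time $\mathrm{poly}(s,b)$ a structure that locates a grid point in their CAD in time $\mathrm{poly}(b)\log s$.*

That structure performs one binary search per coordinate. Each step compares a coordinate with a root of a small univariate polynomial, which gives the stated bit cost.

**Fact 3** [18, Theorem 1]. *Let $X\subset[0,1]^j$ have dimension $\nu$ and be defined by real polynomial equations and strict inequalities whose degrees sum to $D$. For every $r$, the set $X$ is covered by the images of $\mathrm{poly}(D)\,r^\nu$ maps $\psi:(0,1)^\nu\to X$ of class $C^r$, whose coordinates satisfy*

$$|\partial^\alpha\psi_i|\le\alpha!\qquad(|\alpha|\le r).\tag{2}$$

**Fact 4** (generalized Wronskians [25]). *Suppose that $m$ analytic functions on a connected open set span a space of dimension $\rho$. Then the matrix of their partial derivatives of order less than $m$ has rank $\rho$ at some point.*

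## 4 DESK for Algebraic Kernels

In Section 4.1 we cover a hypersurface by thin regions with small descriptions. Section 4.2 uses these regions to reduce the dimension, and Section 4.3 assembles the index.

### 4.1 Covering a Hypersurface by Tubes

For a dimension $j\ge1$, put

$$k=8(5j^2b)^{j-1},\quad r=5j^2bk,\quad N=k^j,\quad \eta=2^{-3jbk},\quad \delta=\frac{\eta}{2jkN}.$$

These parameters do not depend on $n$. Note that $r^{j-1}=N/8$.

Let $v(t)\in\mathbb R^N$ list the monomials in $t_1,\dots,t_j$ with all exponents below $k$. On the unit cube,

$$\|v(t)\|\le\sqrt N,\qquad\|v(t)-v(t')\|\le jk\sqrt N\,\|t-t'\|_\infty.$$

**Definition 2** (Tube). *Let $H\subset\mathbb R^N$ be a subspace of dimension at most $N/2$. Round the orthogonal projection onto $H^\perp$ to a small matrix $A$, with operator-norm error at most $\eta/\sqrt N$. The* tube *of $H$ is $\{t\in(0,1)^j:\|Av(t)\|\le3\eta\}$. Its* core *is defined with $2\eta$ in place of $3\eta$.*

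Tubes and cores have small formulas. Since $\|A\|\le2$, the bounds on $v$ give three properties for $t\in(0,1)^j$:

- If $\mathrm{dist}(v(t),H)\le\eta$, then $t$ is in the core.
- If $t$ is within $\ell_\infty$-distance $\delta$ of the core, then $t$ is in the tube.
- If $t$ is in the tube, then $\mathrm{dist}(v(t),H)\le4\eta$.

The grid points of a tube satisfy a common polynomial equation, as stated in Lemma 1.

**Lemma 1.** *The vectors $v(t)$, for the grid points $t$ of one tube, do not span $\mathbb R^N$.*

*Proof.* Suppose that $N$ of them are independent. Their entries are multiples of $2^{-jbk}$, so their determinant has absolute value at least $2^{-jbkN}$.

Write each vector as its projection onto $H$ plus an error of norm at most $4\eta$, and expand the determinant multilinearly. Terms with more than $N/2$ columns in $H$ vanish. By Hadamard's inequality, the total is at most

$$2^N(\sqrt N)^{N/2}(4\eta)^{N/2}=(16\sqrt N\eta)^{N/2}<2^{-jbkN},$$

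because $16\sqrt N<2^{jbk}$. This is a contradiction. □

Next, we show that a smooth piece of a hypersurface fits in one core.

**Lemma 2.** *Let $j\ge2$, and let $\psi$ map a box in $\mathbb R^{j-1}$ into $(0,1)^j$ and satisfy (2). Suppose that $H$ contains all derivatives of $v\circ\psi$ of order less than $r$ at $s_0$. Then $\mathrm{dist}(v(\psi(s)),H)\le\eta$ whenever $\|s-s_0\|_\infty\le1/4$.*

*Proof.* The Taylor polynomial of $v\circ\psi$ of degree $r-1$ at $s_0$ takes values in $H$. It remains to bound the remainder.

Each entry of $v\circ\psi$ is a product of at most $jk$ coordinates of $\psi$. By (2), its Taylor coefficients up to order $r$, at any point, are dominated by those of $\prod_{i<j}(1-s_i)^{-jk}$. The coefficients of degree $r$ of this series sum to at most $2^{r+j^2k}$. Hence the remainder has norm at most

$$\sqrt N\,2^{r+j^2k}4^{-r}\le2^{2j^2k-r}\le\eta.\qquad\square$$

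**Lemma 3.** *For a nonzero real polynomial $g$ of degree $D$, the set $Z(g)\cap(0,1)^j$ is covered by the cores of $\mathrm{poly}(D,b)$ tubes. If $g$ is moderate, they can be computed in time $\mathrm{poly}(n,b)$.*

*Proof.* For each derivative $h=\partial^\alpha g$, including $g$ itself, let

$$X_h=\{t\in(0,1)^j:\ h(t)=0,\ \|\nabla h(t)\|^2>0\}.$$

These smooth hypersurfaces cover $Z(g)\cap(0,1)^j$. Indeed, at a zero of $g$, take $h$ of maximal order among the derivatives that vanish there without being identically zero. There are at most $(D+1)^j$ nonzero derivatives, so it suffices to cover one $X_h$.

For $z\in X_h$, parametrize $X_h$ near $z$ as a graph. Let $H_z$ be spanned by the derivatives of $v$ of order less than $r$ at $z$ in this parametrization. Then $\dim H_z\le r^{j-1}\le N/2$.

We proceed greedily. While some $z\in X_h$ lies in no chosen core, add the tube of $H_z$.

For $j=1$ there are at most $D$ steps. For $j\ge2$, take the maps of Fact 3 for $X_h$, and cut each domain into cubes of side $1/4$. The chosen point is $z=\psi(s_0)$ for some map $\psi$ and some $s_0$ in one of these cubes. By the chain rule, $H_z$ satisfies the hypothesis of Lemma 2. The new core therefore contains the whole image of that cube, and the cube is never used again. So there are $\mathrm{poly}(D,b)$ steps.

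The maps $\psi$ serve only in the analysis. To perform a step, find an algebraic point $z$ in the uncovered set by Fact 1. Compute $H_z$ by implicit differentiation, and its projection by linear algebra over $\mathbb Q(z)$. Every earlier tube has been rounded to a small formula, so the uncovered set always has a moderate formula. Each step thus takes polynomial time. □

### 4.2 Descending by One Dimension

The recursion runs on the following sets. Let $\Omega=(2^{-b-1},1)^d$.

**Definition 3** (Patch). *A $j$-patch is a set $Y\subset\Omega$ with a small formula, together with a coordinate projection $\pi$ that maps $Y$ bijectively onto an open set $U\subset\mathbb R^j$. The inverse $\varphi:U\to Y$ is analytic. Its first partial derivatives have the form $(I/J)\circ\varphi$, where the numerators $I$ and the common denominator $J$ are small polynomials, and $J$ has no zero on $Y$.*

Thus $\Omega$ is a $d$-patch, and a $0$-patch is a point.

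**Lemma 4.** *Let $Y$ be a $j$-patch with $j\ge1$, and let $g$ be a nonzero moderate polynomial on $\mathbb R^j$. There is a fast online index that, for $q\in Y\cap\Gamma_d$ and $t=\pi(q)$, returns one of the following:*

*(i) a connected set $V\ni t$ disjoint from $Z(g)$;*

*(ii) a $(j-1)$-patch $Y'\subset Y$ containing $q$.*

*Outcome (ii) occurs whenever $g$ has a zero within $\ell_\infty$-distance $\delta$ of $t$. Only $\mathrm{poly}(n,b)$ different answers ever occur.*

*Proof.* Build the tubes of Lemma 3. Apply Fact 2 to their defining polynomials, including those of the unit cube. Mark each cell with the first tube containing it, if there is one. If the cell of $t$ is unmarked, it avoids $Z(g)$, and we return it. If $g$ has a zero within distance $\delta<2^{-b}$ of $t$, that zero lies in a core, so the cell is marked.

***Finding an equation.*** Each tube keeps a list of pairs $(t^{(a)},G_a)$, where $t^{(a)}$ is a grid point of the tube and $G_a$ is a polynomial. A query marked with this tube takes the first $G_a$ that vanishes at $t$.

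If there is none, we append $t$ together with a nonzero polynomial $\langle c,v(\cdot)\rangle$ vanishing at $t$ and at all listed points. It exists by Lemma 1, and Cramer's rule gives a small one. The previous polynomial vanishes at all earlier points but not at $t$, so $v(t)$ is independent of their vectors. Hence the list always has fewer than $N$ entries.

***Forming the patch.*** Let $G$ be the selected polynomial. Choose $Q=\partial^\alpha G$ of maximal order subject to $Q\not\equiv0$ and $Q(t)=0$. Every further derivative of $Q$ is either identically zero or nonzero at $t$. Choose $i$ with $\partial_iQ\not\equiv0$, breaking all ties by a fixed rule. Put

$$X=\{t'\in U:\ Q(t')=0,\ \operatorname{sign}\partial_i^aQ(t')=\operatorname{sign}\partial_i^aQ(t)\text{ for all }a\ge1\}.$$

By Thom's lemma [24], distinct roots of a univariate polynomial give different sign vectors to its derivatives. So every line in direction $i$ meets $X$ at most once.

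The conditions for $a\ge1$ are open, and they imply $\partial_iQ\ne0$. By the implicit function theorem, $X$ is an analytic graph over an open subset of $\mathbb R^{j-1}$, with slopes $-\partial_cQ/\partial_iQ$. Therefore $Y'=\varphi(X)$ is a patch, with denominator $J\cdot(\partial_iQ\circ\pi)$.

By Fact 1, each $G$ yields only $\mathrm{poly}(b)$ choices of $Q$, $i$ and signs. The query computes its choice, and finds the stored patch, in time $\mathrm{poly}(b)$. Lists grow only at the end, so a repeated query follows the same route. □

### 4.3 Integration to Solve $\tau$KAQ and $\epsilon$KAQ

**Theorem 2.** *(a) Let $X_1,\dots,X_s$ partition $\mathbb R^d$ and have formulas of total size $n$. There is a fast online index that finds the part containing $q\in\Gamma_d$. For real coefficients, each counted as one unit of size, there is a static index of size $\mathrm{poly}(n,b)$ and query time $\mathrm{poly}(b)\log n$.*

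*(b) If the graph of $f:\Omega\to\mathbb R$ has a formula over $\mathbb Q$ of size $n$, there is a fast online index that returns $f(q)$ with relative error $2^{-b}$.*

*Proof.* (a) Start at the patch $\Omega$. On first reaching a patch $Y$ of positive dimension, compute formulas for the sets $\pi(X_a\cap Y)$. Let $g$ be the product of their nonzero polynomials, and apply Lemma 4.

In outcome (i), all these polynomials have constant sign on $V$. Since $\pi$ is injective on $Y$, all queries reaching $V$ have the same answer. We compute it directly on the first visit and store it. In outcome (ii), we continue in $Y'$. At a $0$-patch we store the answer.

A query visits at most $d+1$ patches, and each patch has $\mathrm{poly}(n,b)$ children. Since $d$ is fixed, the total work is polynomial and all patch descriptions stay small.

For real coefficients, the counts in Fact 1 and Lemma 3 are unchanged. The finished index keeps only small objects, pointers and answers, so the same size and query bounds hold.

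(b) Substituting $q$ in the formula shows that $f(q)$ is a root of a nonzero moderate polynomial. So either $f(q)=0$, or $2^{e-1}\le|f(q)|<2^e$ for an integer $e$ with $|e|\le\mathrm{poly}(n,b)$. One index from (a) returns the sign and $e$. For each $e$, another index, in dimension $d+1$ and with $b+2$ bits, tests whether $|f(q)|\ge2^ey$. A binary search over $y\in[1/2,1)$ gives the value. □

For $\chi^2$, the function $\mathcal F_P$ is a quotient of moderate polynomials. Theorem 2 therefore proves Theorem 1 for this kernel. Part (a) also gives exact static indexes for $\tau$KAQ with the intersection, Hellinger and fixed-degree polynomial kernels.

## 5 DESK for Gaussian and JS Kernels

Put $f=\mathcal F_P-\tau$ for the Gaussian kernel, and $f=2\ln2\,(\mathcal F_P-\tau)$ for JS. It suffices to evaluate $f$ with relative error $O(2^{-b})$, after increasing $b$ by a constant. The sign answers $\tau$KAQ, and the choice $\tau=0$ answers $\epsilon$KAQ.

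A single polynomial approximation of $f$ does not suffice, because $f$ may cancel almost completely on a whole patch. We instead find the correct scale of $f$ on each patch.

### 5.1 Rescaling on a Patch

For a base point $z\in\Omega$, define $m=O(n)$ generators $u_1^z,\dots,u_m^z$.

- **Gaussian:** $u_i^z(x)=\exp(E_i(x)-E_i(z))$, where $E_i(x)=-\gamma\|x-p_i\|^2$ for $i\le n$, and $E_{n+1}=0$.
- **JS:** the functions $1,x_1,\dots,x_d$ and $L(x)\ln(L(x)/L(z))$, where $L$ ranges over all $x_\ell$ and $x_\ell+p_{i\ell}$.

Their span does not depend on $z$, and it contains $f$. For JS this follows from

$$x\ln\tfrac{x+p}{x}+p\ln\tfrac{x+p}{p}=(x+p)\ln(x+p)-x\ln x-p\ln p.$$

When $z$ is a grid point, the coefficients of $f$ have the form accepted by the oracle.

Fix a $j$-patch $Y$ with $j\ge1$. By Definition 3 and the chain rule, for $|\alpha|\le m$ we have

$$\partial^\alpha(u_i^z\circ\varphi)=
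\begin{cases}(R_{\alpha i}\,u_i^z)\circ\varphi&\text{(Gaussian)},\\[2pt]
\big(R_{\alpha i}+R'_{\alpha i}\ln(L/L(z))\big)\circ\varphi&\text{(JS)}.\end{cases}\tag{3}$$

Here $R_{\alpha i}$ and $R'_{\alpha i}$ are moderate rational functions independent of $z$, with $R'_{\alpha i}=0$ for the polynomial generators. Their denominators are products of powers of $J$ and $L$. Note that $2^{-b-1}<L<2$ on $\Omega$.

Call the vector of derivatives of order less than $m$ the *jet*. For $z\in Y$, the jets of the functions $u_i^z\circ\varphi$ at $\pi(z)$ are the columns of

$$M(z)=\big(R_{\alpha i}(z)\big)_{|\alpha|<m,\ i\le m}.$$

In particular, $M(z)$ is a moderate *rational* matrix at every grid point $z\in Y$.

Compute a CAD of $\mathbb R^j$ in which $U$ is a union of cells and $\operatorname{rank}M(\varphi(t))$ is constant on each of those cells. This takes polynomial time, because the rank can be read from the characteristic polynomial of $M^{\mathsf T}M$.

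Let $C\subset U$ be an open cell, and let $\mathcal V$ be the span of the functions $u_i^z\circ\varphi$ on $C$. By Fact 4, the constant rank equals $\dim\mathcal V$. Consequently,

$$\text{a function in }\mathcal V\text{ is determined by its jet at any one point of }C.\tag{4}$$

Let $z$ be the first query with $\pi(z)\in C$. Choose a basis $S$ among the columns of $M(z)$. By (4), the linear relations among these columns are exactly the relations among the generators on $\varphi(C)$. Rational linear algebra therefore gives

$$f=\sum_{s\in S}c_su_s^z\quad\text{on }\varphi(C),\tag{5}$$

where each $c_s$ is again an oracle input of moderate size.

If all $c_s$ vanish, the answer on $C$ is zero. Otherwise, define the *scale*

$$\mu(x)=\max_s|c_s|\,u_s^z(x)\quad\text{(Gaussian)},\qquad\mu(x)=\max_s|c_s|\quad\text{(JS)}.$$

### 5.2 Lower and Upper Bounds at This Scale

Compared with its scale, $f$ cannot be tiny throughout a neighborhood of a grid point (cf. Lemma 5).

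**Lemma 5.** *There is an integer $\Lambda=\mathrm{poly}(n,b)$, independent of the weights and of $\tau$, with the following property. Let $q\in Y\cap\Gamma_d$, and suppose that the closed cube of radius $\delta$ about $\pi(q)$ lies in $C$. Then some $t$ in this cube satisfies $|f(\varphi(t))|\ge2^{-\Lambda}\mu(\varphi(t))$.*

*Proof.* All norms are maximum norms, and $B=\mathrm{poly}(n,b)$ is a sufficiently large integer. Let $\omega$ be the jet of $f\circ\varphi$ at $\pi(q)$.

***Changing the base point.*** We first find $c'$ such that $f=\sum c_i'u_i^q$ on $\varphi(C)$ and

$$\mu(q)\le2^B\|c'\|,\qquad\|c'\|\le2^B\|\omega\|.\tag{6}$$

For the Gaussian kernel, take $c'_s=c_su_s^z(q)$ for $s\in S$, and zero elsewhere. Then $\|c'\|=\mu(q)$ and $M(q)c'=\omega$. By (4), the columns of $M(q)$ indexed by $S$ are independent. They are rational and moderate, so Cramer's rule gives (6).

For JS, the vector $\omega$ lies in the column space of $M(q)$. Cramer's rule gives a solution of $M(q)c'=\omega$ with $\|c'\|\le2^B\|\omega\|$. By (4), this solution represents $f$. By (3), the jet of $f\circ\varphi$ at $\pi(z)$ then has norm at most $2^{\mathrm{poly}(n,b)}\|c'\|$. Cramer's rule at $z$ bounds the coefficients in (5) by $2^B\|c'\|$, which proves (6).

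***Bounding the derivatives.*** The nonzero rational number $J(q)$ has absolute value at least $2^{-\mathrm{poly}(b)}$. Along a segment from $\pi(q)$, the derivatives of $\varphi$ are at most $2^{\mathrm{poly}(b)}$ for as long as $|J\circ\varphi|\ge|J(q)|/2$. Hence there is a radius $\rho_0=2^{-\mathrm{poly}(b)}\le\delta$ within which this inequality persists and every $E_i\circ\varphi$ changes by at most $1/2$.

Within that radius, $\mu\circ\varphi\le2\mu(q)$. Also, by (3), the derivatives of $f\circ\varphi$ of order $m$ are at most $2^{\mathrm{poly}(n,b)}\|c'\|$.

***Finding a large value.*** Take $\rho=2^{-3B-1}\le\rho_0$, and consider the cube of radius $\rho$. The Taylor polynomial of degree $m-1$ attains an absolute value of at least $2^{-B}\|\omega\|\rho^{m-1}$ there. This follows by rescaling the cube and applying Lagrange interpolation on an $m\times\dots\times m$ grid. The remainder is at most $2^B\|c'\|\rho^m$. By (6),

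$$\max|f\circ\varphi|\ge\|c'\|\rho^{m-1}(2^{-2B}-2^B\rho)\ge\mu(q)\rho^m.$$

So $\Lambda=(3B+1)m+1$ suffices. □

At the same scale, $f$ has an accurate algebraic approximation.

**Lemma 6.** *Given $K=\mathrm{poly}(n,b)$, one can partition $\Omega$ into polynomially many moderate semialgebraic pieces, each with moderate polynomials $R$ and $E$, where $\deg E\le2$. On the part of each piece in $\varphi(C)$,*

$$e^E\le2\mu,\qquad|fe^{-E}-R|\le2^{-K}.\tag{7}$$

*With the oracle, the construction takes polynomial time.*

*Proof.* Discard the zero coefficients in (5), and put $K'=K+\lceil\log_2(3m)\rceil$. Obtain the sign of each $c_s$ and a rational $\lambda_s$ within $2^{-K'}$ of $\ln|c_s|$. These numbers are moderate by Lemma 7 in the Appendix.

For the Gaussian kernel, let $\widehat E_s=E_s-E_s(z)+\lambda_s$. Partition $\Omega$ by the signs of all $\widehat E_s-\widehat E_{s'}$ and $\widehat E_s-\widehat E_{s'}+K'$. On a piece, let $E$ be a largest $\widehat E_s$, so that $e^E\le2\mu$.

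Drop the terms with $\widehat E_s-E<-K'$. In each remaining term $\pm\exp(\widehat E_s-E)$, replace the exponential by its Taylor polynomial of degree $8K'$. This polynomial has error at most $2^{-K'}$ on $[-K',0]$. Let $R$ be the resulting sum. Including the rounding of $\lambda_s$, each term of (5) contributes an error of at most $3\cdot2^{-K'}$, which gives (7).

For JS, let $E=\max_s\lambda_s$. Then $e^E\le2\mu$ and $|c_s|e^{-E}\le2$. Partition each coordinate into the intervals $[2^{-a-1},2^{-a})$ for $0\le a\le b$. On each box, every $L$ is within a factor $1\pm1/3$ of its value at the center. The Taylor series of the logarithms thus converge geometrically. Truncating them and rounding the coefficients gives $R$. □

### 5.3 Integration to Solve $\tau$KAQ and $\epsilon$KAQ

*Proof of Theorem 1 for the Gaussian and JS kernels.* Start at the patch $\Omega$. At a $0$-patch, store the value given by the oracle. At any other patch $Y$, use Theorem 2 to find the cell $C$ containing $\pi(q)$. If $C$ is open and all $c_s$ vanish, return zero.

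Otherwise we define a *hard set* $W\subset C$. If $C$ is not open, let $W=C$. If $C$ is open, apply Lemma 6 with $K=\Lambda+b+2$, and let

$$W=\{t\in C:\ |R(\varphi(t))|<2^{-\Lambda-2}\},$$

where $R$ belongs to the piece containing $\varphi(t)$. The set $W$ has a moderate formula, so Theorem 2 tests whether $\pi(q)\in W$.

***Case 1: $\pi(q)\notin W$.*** By (7), $e^{E(q)}R(q)$ approximates $f(q)$ with relative error $O(2^{-b})$. Theorem 2 finds the piece and evaluates $R(q)$ with relative error $2^{-b}$. We return the sign of $R(q)$ and the logarithm $E(q)+\ln|R(q)|$. The Appendix shows that a copy of $E$ rounded to $O(1)$ words suffices for this.

***Case 2: $\pi(q)\in W$.*** We claim that the cube of radius $\delta$ about $\pi(q)$ is not contained in $W$. This is clear if $C$ has empty interior. If $C$ is open and the cube lies in $W$, then Lemma 5 and (7) give a point of the cube where

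$$|R\circ\varphi|\ge2^{-\Lambda-1}-2^{-K}\ge2^{-\Lambda-2}.$$

This contradicts the definition of $W$.

The cube therefore meets the boundary of $W$. That boundary lies in $Z(g)$, where $g$ is the product of the nonzero polynomials in the formula for $W$. Lemma 4, applied to $Y$ and $g$, must return a patch of lower dimension containing $q$. We continue there.

Each patch has polynomially many cells, auxiliary indexes and children, and the depth is at most $d$. A query uses a bounded number of fast indexes at each level. This proves (b), and asking all grid points gives (a).

Finally, let $w_i$ and $\tau$ be arbitrary reals. Lemma 5 is unchanged, and so are the numbers and degrees of the polynomials in Lemma 6. For $\tau$KAQ only the sign of $R(q)$ is needed. The real-coefficient statements in Lemma 3 and Theorem 2(a) then give the same size and query bounds. □

## 6 Theoretical Evaluation

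We now ask how far the space can be reduced, and whether the bound on the query precision can be dropped.

### 6.1 Near-Optimal Space in the Plane

**Theorem 3.** *For every real polynomial $f(x,y)$ of degree at most $D$, where $D\ge2$, there is an index of $D^2\,\mathrm{poly}(b)$ words of $O(b+\log D)$ bits that returns the sign of $f$ on $\Gamma_2$ in time $\mathrm{poly}(b)\log D$. If $D\le2^b-2$, then $\Omega(D^2)$ bits are necessary.*

*Proof.* Polynomials of degree $D$ take arbitrary values on a triangular grid of $\binom{D+2}2$ points. This gives the lower bound.

For the upper bound, use the parameters of Section 4.1 with $j=2$. We may assume $D\ge2k$. It suffices to decide whether $f(q)\ge0$, since $-f$ can be treated in the same way. Add a tiny positive constant, and then perturb the coefficients generically. The answers are unchanged, and $f$ now has no zero on the grid. Moreover, $f$ is irreducible over $\mathbb C$, has degree $D$ in $y$, and defines a smooth curve.

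***Cutting the curve.*** Along the curve, $d/dx=\partial_x-(f_x/f_y)\partial_y$. Consider the derivatives $d^ay/dx^a$ for $1\le a\le r+1$, and the Wronskians of the first $a$ entries of $v$ for $1\le a\le N$. These are rational functions of degree $D\,\mathrm{poly}(b)$, whose denominators are powers of $f_y$.

None of them vanishes along an arc. Otherwise the arc would satisfy a nonzero equation of degree less than $k$ in $y$, and $f$ would divide that equation.

Cut the curve at their zeros, at the zeros of $f_y$, and at the sides of the unit square. By Bézout's theorem, this leaves $D^2\,\mathrm{poly}(b)$ arcs $y=\psi(x)$ in the square. Each arc has two properties.

(A) Every nonzero polynomial $\langle c,v\rangle$ has fewer than $N$ zeros on it. This is the classical consequence of nonvanishing initial Wronskians [26, Chapter XI].

(B) If $x$ is at distance $\sigma$ from the nearer end of the arc's $x$-range, then $|\psi^{(a)}(x)|\le a!\,(6/\sigma)^a$ for $1\le a\le r$.

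To see (B), note that $|\psi^{(a)}|$ is monotone. It is therefore at least $|\psi^{(a)}(x)|$ on an interval of length $\sigma$. An $a$-th finite difference of $\psi$ across this interval is at most $2^a$ in absolute value. Hence $|\psi^{(a)}(x)|\le(2a/\sigma)^a\le a!\,(6/\sigma)^a$.

***Comparing a query with one arc.*** For the $O(1)$ grid abscissas within $2^{-b}$ of an end, store the position of $\psi(x)$ among the grid ordinates. Cover the remaining range by $O(b)$ intervals, each of length at most one sixth of its distance from the ends. By (B), the arc over such an interval, rescaled to $[0,1]$, satisfies (2).

Over each quarter of an interval, Lemma 2 places the arc in one core. A rounded Taylor polynomial, which is small, approximates $\psi$ there within $\delta/4$. This decides the comparison unless $q$ is within $\delta$ of the arc. In that case $q$ is in the tube, so Lemma 1 gives $G(q)=0$ for a fixed small nonzero polynomial $G=\langle c,v\rangle$.

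Cut the quarter at the critical abscissas of a CAD of $G$, and at the zeros of $G(x,\psi(x))$. By (A), there are $\mathrm{poly}(b)$ cuts. Between cuts, the number of roots of $G(x,\cdot)$ below $\psi(x)$ is constant, and we store it. The query compares this number with the rank of its own ordinate among the roots. Cuts are stored by their positions among the grid abscissas, and cuts on the grid are treated like the ends. Each arc thus needs $\mathrm{poly}(b)$ space and comparison time.

***Locating the query.*** A persistent search tree [27] uses linear space and finds the arc immediately below $q$ with logarithmically many comparisons. We break ties by moving $q$ infinitesimally to the right. The sign of $f(q)$ is the sign of $f_y$ on that arc. If there is no such arc, we use the sign on the bottom side of the square, which changes at most $D$ times. □

In particular, planar $\tau$KAQ with the $\chi^2$ kernel needs only $n^2\,\mathrm{poly}(b)$ words.

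### 6.2 A Linear Lower Bound for Real-Valued Queries

Consider finite computation trees that branch on signs. Their operations come from a fixed countable set of analytic functions with open domains, such as $+,-,\times,\div,\sqrt{\cdot},\exp,\ln$. The tree and its real constants may depend on the instance in any way.

**Theorem 4.** *Let $d\ge2$, and take any kernel in Table 1. There are $n$ points, positive real weights and a threshold such that every tree deciding $\tau$KAQ on all of $(0,1)^d$ uses at least $n-1$ constants on some path.*

*Proof.* Take $p_i=(a_i,\frac12,\dots,\frac12)$ with distinct $a_i\in(0,1)$, weights summing to one, and queries $(x,y,\frac12,\dots,\frac12)$. The condition $\mathcal F_P\ge\tau$ becomes

$$\sum_iw_i\,\kappa(x,a_i)\ge\theta(y).$$

Here $\kappa$ is the one-dimensional kernel, and $\theta$ is analytic and independent of $w$. Choose $\tau$ so that equality holds at $(\frac12,\frac14)$ for uniform weights. Then $\theta'(\frac14)\ne0$. So for all nearby $w$, there is an arc $y=y_w(x)$ across which the answer changes.

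The functions $\kappa(\cdot,a_i)$ are linearly independent on every interval. For the Gaussian kernel they have different growth rates. For $\chi^2$ and JS, the second derivative of the $i$-th function is the only one with a pole at $-a_i$.

Fix a correct tree for $w$. Walk down it, maintaining a disc centered on the arc whose points all reach the current node. If the tested function vanishes on the whole disc, we continue. If it is nonzero at a point of the arc in the disc, we continue with a smaller disc about that point.

We cannot reach a leaf, because both answers occur in the disc. So some tested function vanishes along the arc without vanishing identically. A suitable $y$-derivative $h(x,y;c)$ of it, possibly of order zero, satisfies $h=0$ and $\partial_yh\ne0$ on a subarc. Here $c$ lists the constants on the path.

Choose rational abscissas $x_1,\dots,x_n$ on this subarc such that the matrix $(\kappa(x_l,a_i))$ is invertible. The set

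$$\{(c,y_1,\dots,y_n):\ h(x_l,y_l;c)=0,\ \partial_yh(x_l,y_l;c)\ne0\text{ for all }l\}$$

is a smooth manifold whose dimension is the number of constants. The vector $w=(\kappa(x_l,a_i))^{-1}(\theta(y_l))_l$ lies in a smooth image of this manifold.

There are countably many choices of the expression $h$ and of the abscissas. The choices with at most $n-2$ constants therefore cover only a null subset of the $(n-1)$-dimensional family of weights. Any $w$ outside this subset proves the theorem. □

If the $a_i$ are chosen on the grid, Theorem 1(a) applies to the same instance. It needs linear depth on real queries, but only $\mathrm{poly}(b)\log n$ time on $b$-bit queries.

## 7 Conclusion

In every fixed dimension, a polynomial-size index answers $\tau$KAQ and $\epsilon$KAQ for the Gaussian, $\chi^2$ and JS kernels with logarithmic dependence on $n$, whatever the margin or the cancellation. The result rests on the arithmetic of finite-precision queries, and it fails for computation trees on real queries.

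These are asymptotic results. The exponents grow quickly with $d$, and we make no claim of practical speed. Three questions remain open. Does Theorem 3 extend to space $D^{d+o(1)}\mathrm{poly}(b)$ in every dimension? Can the $\chi^2$ index be completed in polynomial time before any query arrives? Can the sigmoid kernel, whose jets are not rational, be handled as well?

## 8 Appendix

We bound the lengths of the logarithms used in Section 5. We use the following result [28, Theorem 4]. Let $G\in\mathbb Z[X]$ be nonzero, with degree at most $D$ and with absolute coefficients summing to at most $L$, where $L\ge3$. Then

$$|G(e)|\ge\exp\big(-1.3\cdot10^5D^2(\ln L+D)\big).\tag{8}$$

**Lemma 7.** *Let $\Delta\ge2$ be an integer. Let $\xi\ne0$ be an oracle input with at most $\Delta$ terms, in which all $a_i,r_i$ are multiples of $1/\Delta$ of absolute value at most $\Delta$. Then $\big|\ln|\xi|\big|\le\Delta^{O(1)}$.*

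*Proof.* The upper bound on $|\xi|$ is immediate, so we prove the lower bound.

For an exponential sum, $\Delta e^\Delta\xi=G(e^{1/\Delta})$, where $G\in\mathbb Z[X]$ is nonzero, has degree at most $2\Delta^2$, and has absolute coefficients summing to at most $\Delta^3$. The product $\prod_{\zeta^\Delta=1}G(\zeta X)$ is a nonzero integer polynomial in $X^\Delta$. It has degree at most $2\Delta^2$ in that variable, and its absolute coefficients sum to at most $\Delta^{3\Delta}$. By (8), its absolute value at $X=e^{1/\Delta}$ is at least $\exp(-\Delta^{O(1)})$. Each factor has absolute value at most $\Delta^3e^{2\Delta}$, and the claim follows.

For a logarithmic sum, $\Delta\xi=a+\ln(u/u')$, with integers $|a|\le\Delta^2$ and $1\le u,u'\le\exp(\Delta^{O(1)})$. Apply (8) to the nonzero number

$$u'e^{|a|}(e^{\Delta\xi}-1)=ue^{a+|a|}-u'e^{|a|}.$$

This bounds $|e^{\Delta\xi}-1|$, and hence $|\xi|$, from below by $\exp(-\Delta^{O(1)})$. □

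Lemma 7 shows that numerical evaluation implements the oracle in finite time. For the coefficients $c_s$ we may take $\Delta=2^{\mathrm{poly}(n,b)}$, so the numbers $\lambda_s$ are moderate.

For a nonzero value $f(q)$ we may take $\Delta\le n2^{O(b)}$. The integer part of $\ln|f(q)|$ therefore has $O(b+\log n)$ bits. In Case 1 of Section 5.3,

$$E(q)=\ln|f(q)|-\ln|R(q)|+O(1),\qquad\big|\ln|R(q)|\big|\le\mathrm{poly}(n,b).$$

The nonconstant coefficients of $E$ have absolute value at most $2^{O(b)}$. So whenever a piece answers a query, all coefficients of its polynomial $E$, rounded to $b+O(1)$ fractional bits, fit in $O(1)$ words.
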